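# An Averaging Proof of the Nimana–Petrot Viscosity Theorem, with a Corrected Step-Size Condition

Claude

*Autonomous unpublished manuscript*

Abstract—**Nimana and Petrot stated that a viscosity iteration converges strongly to a common solution of a split variational inclusion and a countable family of fixed point problems in real Hilbert spaces. Their statement allows arbitrarily small step sizes $\gamma_n$, and in that form it is false. We give a short proof under their hypotheses together with $\alpha_n/\gamma_n\to0$, where $\alpha_n$ is the viscosity parameter. This covers all admissible step sizes bounded away from zero, and it cannot be relaxed to boundedness of $\alpha_n/\gamma_n$. Under their hypotheses alone, the same proof shows that the conclusion holds exactly when the residual of the second inclusion tends to zero. The proof iterates one inequality and examines the resulting weighted means. It does not pass through asymptotic regularity or the demiclosedness principle, and pointwise convergence replaces the summability in the AKTT-condition.**

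Index Terms—**Split variational inclusion problem, viscosity approximation, nonexpansive operators, weighted means, strong convergence.**

## I. Introduction

THE split feasibility problem of Censor and Elfving [8] asks for a point of one convex set whose image under a linear map lies in another. Moudafi [14] and Byrne, Censor, Gibali and Reich [7] studied a version for monotone operators:

$$\text{find } x^*\in H_1 \text{ with } 0\in B_1(x^*) \text{ and } 0\in B_2(Ax^*). \tag{1}$$

Here $B_1,B_2$ are maximal monotone operators on real Hilbert spaces $H_1,H_2$, and $A:H_1\to H_2$ is bounded and linear. We write $\Gamma$ for the solution set of (1).

To approximate a fixed point of a nonexpansive mapping $T$, Halpern [10] introduced the iteration

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$$

with a constant mapping $f$. Wittmann [22] proved strong convergence in Hilbert space when $T$ has a fixed point and

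$$\alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty,\qquad \sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty. \tag{2}$$

The viscosity method of Moudafi [13] and Xu [23] allows $f$ to be any contraction. Kazmi and Rizvi [11] combined this method with problem (1). Nimana and Petrot [15] then considered a sequence $\{T_n\}$ of nonexpansive mappings and the scheme

$$\begin{aligned}
u_n&=J_\lambda^{B_1}\big(x_n+\gamma_nA^*(J_\lambda^{B_2}-I)Ax_n\big),\\
x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)T_nu_n,\qquad n\ge1.
\end{aligned} \tag{3}$$

Their main theorem asserts strong convergence to a common solution, if one exists. It assumes (2), the AKTT-condition of Aoyama, Kimura, Takahashi and Toyoda [2], and $0<\gamma_n<1/\|A\|^2$.

The proof in [15] has four stages. It bounds the iterates, proves $\|x_{n+1}-x_n\|\to0$ by a second recursion, shows that several residuals vanish, and finishes with demiclosedness and a third recursion. The shortest alternative known to us applies a general convergence theorem to the composed mappings in (3). One can use [2] or [1, Theorem 2.5] with Suzuki's reduction to constant $f$ [18], or Chancelier's results [9, Corollaries 4 and 5]. This moves the same stages into the cited theorem. It also requires control of the differences between consecutive mappings, and hence of $\gamma_{n+1}-\gamma_n$; compare [9, Theorem 20].

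The present paper starts from the last recursion and dispenses with the others. Iterating it bounds the error by an *affine* function of a weighted mean of the iterates. It is therefore enough to show that weak cluster points of these *means* are solutions. The means are asymptotically unchanged by a shift of the index, so consecutive iterates need not be compared.

The tools are classical. The one-step estimates are of the kind used in [11], [15], [23]. The fact that means of a nonexpansive orbit cluster at fixed points underlies Baillon's ergodic theorem [3], which Brézis and Browder [5] extended to general weights. Our version of that argument follows the invariant mean method of Takahashi [20] and uses an identity of Opial's type [16]. Shioji and Takahashi [17] applied Banach limits to Halpern's iteration, but together with asymptotic regularity. The step we have not found in the literature is to apply the ergodic argument to the means generated by the error recursion itself.

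## II. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. A self-mapping $S$ of a real Hilbert space is

(i) a ***$k$-contraction*** if it is Lipschitz with constant $k\in[0,1)$;

(ii) ***nonexpansive*** if it is Lipschitz with constant $1$;

(iii) ***firmly nonexpansive*** if $\|Sx-Sy\|^2\le\langle x-y,Sx-Sy\rangle$ for all $x,y$.

We use the following textbook facts [4], [21]. The fixed point set $\mathrm{Fix}(S)$ of a nonexpansive mapping is closed and convex. If $B$ is maximal monotone and $\lambda>0$, the ***resolvent*** $J=J_\lambda^B=(I+\lambda B)^{-1}$ is everywhere defined and firmly nonexpansive, and $\mathrm{Fix}(J)=B^{-1}(0)$. For $q=Jq$, the inequality in (iii) can be rearranged in two ways:

$$\langle y-Jy,y-q\rangle\ge\|y-Jy\|^2,\qquad \|Jy-q\|^2\le\|y-q\|^2-\|y-Jy\|^2. \tag{4}$$

For nonexpansive mappings $T_n$ on $H_1$, put $\Omega=\bigcap_n\mathrm{Fix}(T_n)$. The set $\Omega\cap\Gamma$ is closed and convex. Suppose that it is nonempty, and let $P_{\Omega\cap\Gamma}$ be the metric projection onto it. If $f$ is a contraction, then so is $P_{\Omega\cap\Gamma}f$, and its unique fixed point $z$ satisfies

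$$\langle f(z)-z,p-z\rangle\le0\qquad\text{for all }p\in\Omega\cap\Gamma. \tag{5}$$

## III. Convergence Results

We begin with the means. Let $\{\beta_n\}\subset(0,1)$ satisfy the three conditions in (2). For a sequence $\{s_n\}$ of numbers or vectors, set

$$\pi_{n,N}=\prod_{i=n+1}^N(1-\beta_i),\qquad M_N(s_n)=\sum_{n=1}^N\beta_n\pi_{n,N}\,s_n,$$

where $\pi_{N,N}=1$. Since $\sum\beta_n=\infty$, we have $\pi_{n,N}\to0$ as $N\to\infty$ for each fixed $n\geq 0$. The weights $\beta_n\pi_{n,N}=\pi_{n,N}-\pi_{n-1,N}$ have sum $1-\pi_{0,N}$, which tends to $1$. The next lemma consists of two standard summability arguments, going back to Toeplitz and Lorentz; see [12].

**Lemma-Mean** As $N\to\infty$, the following hold.

(a) If $e_n\ge0$, $\sup_NM_N(e_n)<\infty$ and $\varepsilon_n\to0$, then $M_N(\varepsilon_ne_n)\to0$.

(b) If $\{s_n\}$ is a bounded real sequence, then $M_N(s_{n+1}-s_n)\to0$.

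*Proof:* (a) For fixed $m$, the first $m$ terms tend to zero. The others contribute at most $\sup_{n>m}|\varepsilon_n|\cdot\sup_NM_N(e_n)$ in absolute value. Let $m\to\infty$.

(b) After translating and scaling, assume $0\le s_n\le1$. Write $w_n=\beta_n\pi_{n,N}$. Summation by parts and $\pi_{n,N}\le\pi_{n+1,N}$ give

$$\begin{aligned}
M_N(s_{n+1}-s_n)&=w_Ns_{N+1}-w_1s_1+\sum_{n<N}(w_n-w_{n+1})s_{n+1}\\
&\le\beta_N+\sum_{n<N}|\beta_n-\beta_{n+1}|\,\pi_{n,N}.
\end{aligned}$$

This bound tends to zero by dominated convergence. Replacing $s_n$ by $1-s_n$ gives the matching lower bound. ■

**Theorem 1** Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, $B_1,B_2$ maximal monotone operators on $H_1,H_2$, and $f$ a $k$-contraction on $H_1$. Let $\{T_n\}$ be nonexpansive self-mappings of $H_1$ converging pointwise to a mapping $T$ with $\mathrm{Fix}(T)=\Omega$. Suppose that $\Omega\cap\Gamma\ne\emptyset$, and let $z=P_{\Omega\cap\Gamma}f(z)$. Generate $\{x_n\}$ by (3) from any $x_1\in H_1$, where $\lambda>0$, $\{\alpha_n\}\subset(0,1)$ satisfies (2), and $\{\gamma_n\}\subset(0,1/\|A\|^2)$.

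(i) If $\alpha_n/\gamma_n\to0$, in particular if $\inf_n\gamma_n>0$, then $x_n\to z$.

(ii) With no further condition on $\{\gamma_n\}$, we have $x_n\to z$ if and only if $(I-J_\lambda^{B_2})Ax_n\to0$.

The proof is in Appendix A. The AKTT-condition assumed in [15] requires

$$\sum_{n=1}^\infty\sup_{x\in D}\|T_{n+1}x-T_nx\|<\infty\qquad\text{for every nonempty bounded }D,$$

and that the pointwise limit $T$ satisfy $\mathrm{Fix}(T)=\Omega$. The limit exists because the choice $D=\{x\}$ makes $\{T_nx\}$ a Cauchy sequence. Thus Theorem 1 admits every family admitted in [15].

The following example shows that [15, Theorem 1] is false as printed, so some additional condition is unavoidable.

**Example** Take $H_1=H_2=\mathbb R$, $A=T_n=I$, $B_1=0$, $f\equiv1$ and $x_1=1$. Let $B_2$ be the normal cone operator of $\{0\}$, so that $J_\lambda^{B_2}=0$. Then $\Omega\cap\Gamma=\{0\}$, and (3) reads

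$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\gamma_n)x_n.$$

Suppose that $\gamma_n\le K\alpha_n$ for all $n$, and put $c=1/(1+K)$. If $x_n\ge c$, then

$$x_{n+1}\ge\alpha_n+\big(1-(1+K)\alpha_n\big)c=c.$$

Hence $x_n\not\to0$. The choice $\alpha_n=\gamma_n=1/(n+1)$ meets every hypothesis of [15]. It also shows that boundedness of $\alpha_n/\gamma_n$ is not enough in (i).

The argument in [15] fails in passing from its formula (20) to its formula (21), where $\gamma_n(1-\gamma_n\|A\|^2)$ is positive but need not be bounded away from zero. Its Step 2 also treats $\gamma_n$ as constant. Part (i) includes constant steps, and it allows steps that oscillate, approach $1/\|A\|^2$, or tend to zero more slowly than $\alpha_n$. Part (ii) covers every instance in which the printed conclusion is true.

The second theorem of [15] needs the same correction, since the example applies to it unchanged. The corrected version is deduced from Theorem 1 in Appendix B.

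**Theorem 2** Keep the hypotheses of Theorem 1, except that $\{T_n\}$ is now any sequence of nonexpansive self-mappings of $H_1$ with $\Omega\cap\Gamma\ne\emptyset$. Let $\omega_i>0$ with $\sum_i\omega_i=1$, and replace $T_n$ in (3) by

$$L_n=\frac{\omega_1T_1+\dots+\omega_nT_n}{\omega_1+\dots+\omega_n}.$$

Then conclusions (i) and (ii) hold.

## IV. Some Applications

The two applications in [15] carry over. In both, we use the scheme and hypotheses of Theorem 2, including $\Omega\cap\Gamma\neq\emptyset$, and assume $\alpha_n/\gamma_n\to0$.

### A. Split Minimization Problem

For $i=1,2$, let $\phi_i$ be a proper lower semicontinuous convex function on $H_i$. Then $B_i=\partial\phi_i$ is maximal monotone, its zeros are the minimizers of $\phi_i$, and its resolvent is $\mathrm{prox}_{\lambda\phi_i}$ [4]. The iterates therefore converge strongly to a point $z\in\Omega$ such that $z$ minimizes $\phi_1$ and $Az$ minimizes $\phi_2$.

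### B. Equilibrium Problem

Let $C_i\subset H_i$ be nonempty, closed and convex, and let $F_i:C_i\times C_i\to\mathbb R$. Assume that, for all $x,y,w\in C_i$,

$$F_i(x,x)=0,\quad F_i(x,y)+F_i(y,x)\le0,\quad \limsup_{t\downarrow0}F_i(tw+(1-t)x,y)\le F_i(x,y),$$

and that $F_i(x,\cdot)$ is convex and lower semicontinuous. Define

$$B_ix=\{v\in H_i:F_i(x,y)\ge\langle y-x,v\rangle\text{ for all }y\in C_i\}$$

for $x\in C_i$, and $B_ix=\emptyset$ otherwise. This operator is maximal monotone [19]. The iterates therefore converge strongly to a point $z\in\Omega\cap C_1$ such that $Az\in C_2$, $F_1(z,\cdot)\ge0$ on $C_1$, and $F_2(Az,\cdot)\ge0$ on $C_2$.

## V. Conclusion

With the step-size condition corrected, the theorem of Nimana and Petrot follows from one recursion, one summation by parts and one Hilbert space identity. The table shows what has been removed.

| Task | Proof in [15] | Appendix A |
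|---|---|---|
| Boundedness | separate recursion | read off from (7) |
| Asymptotic regularity | second recursion, using summable differences of $T_n$ | not needed |
| Residuals | successive estimates based on asymptotic regularity | the term $M_N(e_n)$ in (8) |
| Passing from $T_n$ to $T$ | uniform convergence on bounded sets | convergence at one point |
| Identifying a weak limit | demiclosedness twice, and closedness of the graph of $B_1$ | identity (10) |
| Strong convergence | third recursion | (8) again |

The proof never compares consecutive mappings. This is why it needs no summability condition on the differences of $\{T_n\}$ or of $\{\gamma_n\}$.

## Appendix A
## Proof of Theorem 1

*Proof:* Write $J_i=J_\lambda^{B_i}$ and

$$r_n=Ax_n-J_2Ax_n,\qquad v_n=x_n-\gamma_nA^*r_n,\qquad d_n=\gamma_n\|r_n\|^2+\|v_n-u_n\|^2,$$

so that $u_n=J_1v_n$. If $x_n\to z$, then $r_n\to Az-J_2Az=0$. It remains to prove that $x_n\to z$ when either $\alpha_n/\gamma_n\to0$ or $r_n\to0$.

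**Step 1.** *We derive the recursion.*

Since $\gamma_n\|A\|^2\le1$, we have $\|x_n-v_n\|^2\le\gamma_n\|r_n\|^2$. Applying (4) first to $J_1$ and then to $J_2$, we obtain

$$\begin{aligned}
\|u_n-z\|^2&\le\|v_n-z\|^2-\|v_n-u_n\|^2\\
&=\|x_n-z\|^2-2\gamma_n\langle r_n,Ax_n-Az\rangle+\|x_n-v_n\|^2-\|v_n-u_n\|^2\\
&\le\|x_n-z\|^2-d_n.
\end{aligned} \tag{6}$$

Write $x_{n+1}-z=a+b$, where

$$a=\alpha_n(f(x_n)-f(z))+(1-\alpha_n)(T_nu_n-z),\qquad b=\alpha_n(f(z)-z).$$

By convexity, $\|a\|^2\le\alpha_nk^2\|x_n-z\|^2+(1-\alpha_n)\|u_n-z\|^2$. Also $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$. Together with (6), these give

$$\|x_{n+1}-z\|^2\le(1-\beta_n)\|x_n-z\|^2+\beta_n\big(\langle h,x_{n+1}-z\rangle-e_n\big), \tag{7}$$

where

$$\beta_n=(1-k^2)\alpha_n,\qquad h=\frac{2(f(z)-z)}{1-k^2},\qquad e_n=\frac{(1-\alpha_n)d_n}{\beta_n}\ge0.$$

In particular $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|h\|\}$, since otherwise the right side of (7) would be smaller than the left. Thus $\{x_n\}$ is bounded, and so are $\{r_n\}$, $\{v_n\}$, $\{u_n\}$, $\{T_nu_n\}$ and $\{f(x_n)\}$.

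**Step 2.** *We reduce the theorem to a statement about means.*

The sequence $\{\beta_n\}$ satisfies (2). Let $M_N$ be the corresponding means. Iterating (7) gives

$$\|x_{N+1}-z\|^2+M_N(e_n)\le\pi_{0,N}\|x_1-z\|^2+M_N\big(\langle h,x_{n+1}-z\rangle\big). \tag{8}$$

Hence $\sup_NM_N(e_n)<\infty$. Choose $N_j\to\infty$ such that $\|x_{N_j+1}-z\|\to\limsup_n\|x_n-z\|$ and the bounded sequence $M_{N_j}(x_n)$ converges weakly, say to $p$. By (8) and Lemma-Mean (b),

$$\limsup_{n\to\infty}\|x_n-z\|^2\le\langle h,p-z\rangle. \tag{9}$$

In view of (5), it suffices to show that $p\in\Omega\cap\Gamma$.

**Step 3.** *We show that $p\in\Omega\cap\Gamma$.*

For a bounded sequence $\{y_n\}$ in $H_1$ or $H_2$, put

$$[y_n]=\limsup_{j\to\infty}\big(M_{N_j}(\|y_n\|^2)\big)^{1/2}.$$

By Minkowski's inequality this is a seminorm, so adding a sequence of seminorm zero does not change its value. By Lemma-Mean, it vanishes on sequences tending to zero, and $[y_{n+1}]=[y_n]$. Since $M_{N_j}(x_n-p)\rightharpoonup0$, expanding the squares gives, for all $y\in H_1$ and $y'\in H_2$,

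$$\begin{aligned}
[x_n-y]^2&=[x_n-p]^2+\|p-y\|^2,\\
[Ax_n-y']^2&=[Ax_n-Ap]^2+\|Ap-y'\|^2.
\end{aligned} \tag{10}$$

Both $\|x_n-v_n\|^2$ and $\|v_n-u_n\|^2$ are at most $d_n=\frac{\beta_n}{1-\alpha_n}e_n$. Lemma-Mean (a) therefore gives $[x_n-v_n]=[v_n-u_n]=0$.

We also have $[r_n]=0$. This is immediate if $r_n\to0$. If $\alpha_n/\gamma_n\to0$, it follows from Lemma-Mean (a) and $\|r_n\|^2\le\frac{\beta_n}{(1-\alpha_n)\gamma_n}e_n$.

Finally, $x_{n+1}-T_nu_n=\alpha_n(f(x_n)-T_nu_n)\to0$ and $T_np\to Tp$. Since $T_n$, $J_1$ and $J_2$ are nonexpansive, we conclude that

$$\begin{aligned}
[x_n-Tp]&=[x_{n+1}-Tp]=[T_nu_n-T_np]\le[u_n-p]=[x_n-p],\\
[x_n-J_1p]&=[J_1v_n-J_1p]\le[v_n-p]=[x_n-p],\\
[Ax_n-J_2Ap]&=[J_2Ax_n-J_2Ap]\le[Ax_n-Ap].
\end{aligned}$$

By (10), these three lines force $Tp=p$, $J_1p=p$ and $J_2Ap=Ap$. Thus $p\in\Omega\cap\Gamma$, and (9) and (5) give $x_n\to z$. ■

## Appendix B
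## Proof of Theorem 2

*Proof:* Fix $q\in\Omega$. Since $\|T_ix-q\|\le\|x-q\|$, the series $Lx=\sum_i\omega_iT_ix$ converges absolutely. The mappings $L_n$ are nonexpansive and converge pointwise to $L$, and

$$\Omega\subset\bigcap_n\mathrm{Fix}(L_n)\subset\mathrm{Fix}(L).$$

The inclusion $\mathrm{Fix}(L)\subset\Omega$ is due to Bruck [6], and in Hilbert space it can be checked directly. Let $Lp=p$. Expanding $\|T_ip-q\|^2\le\|p-q\|^2$ gives $\|T_ip-p\|^2\le2\langle p-T_ip,p-q\rangle$. Therefore

$$\sum_i\omega_i\|T_ip-p\|^2\le2\langle p-Lp,p-q\rangle=0,$$

and $p\in\Omega$. The three sets coincide, so Theorem 1 applies to $\{L_n\}$ and $L$. ■
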